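# Locally Minimax Active Learning for Binary Classification with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of abstaining classifiers when the regression function is $\beta$-Hölder, $\beta\le1$. Shekhar, Ghavamzadeh and Javidi obtained excess risk $\tilde O(n^{-\beta(1+\alpha)/(2\beta+a)})$ from $n$ labels, where $\alpha$ is a margin exponent and $a$ is a dimension of the region near the decision thresholds. We give an algorithm that also uses the probability mass of each region, estimated from unlabelled data. For every Hölder distribution, its excess risk is bounded by an explicit allocation functional. The bound implies the earlier rate without logarithmic factors, and its exponent can be larger by a factor of order the input dimension. A local minimax lower bound shows that the new exponent is optimal at every distribution, and that the bound is optimal up to constants under a doubling condition. Up to logarithmic factors, the upper bound extends to unknown smoothness and to bounded-rate abstention, where we remove the detectability assumption.

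## 1 Introduction

An abstaining classifier may decline to predict on inputs where an error is likely. Abstention is limited either by a fixed cost $\lambda$ (**Setting 1**), or by a bound $\delta$ on its frequency, with the input marginal known (**Setting 2**) or unknown (**Setting 3**). An active learner chooses which labels to request, so it can concentrate on inputs where the best decision is in doubt.

Shekhar, Ghavamzadeh and Javidi (2019), henceforth SGJ, analyzed all three settings. Their Theorem 1 bounds the fixed-cost excess risk by $\tilde O(n^{-\beta(1+\alpha)/(2\beta+a)})$, for every $a$ above the *near-$\lambda$ dimension* $\tilde D$. They prove a nearly matching lower bound when $a$ is the input dimension. Their algorithm always works on the most uncertain cell of a partition, however rarely test points fall there. We show that this rate can be polynomially improved, and we determine the best exponent at each distribution.

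**Prior Work:** Chow (1970) studied the optimal abstaining rule. Passive rates are due to Herbei and Wegkamp (2006) and Denis and Hebiri (2015). For ordinary classification, nonparametric active rates were obtained by Castro and Nowak (2008), Minsker (2012), Locatelli et al. (2017) and Kpotufe et al. (2022). These are worst-case rates over nearly uniform marginals or over all marginals. Ndjia Njike and Siebert (2020, 2023) treat a smoothness condition tied to the marginal, and cost-sensitive losses. Distribution-dependent bounds are known for passive nearest neighbors (Chaudhuri and Dasgupta, 2014). Dasgupta and Freund (2023) order neighborhoods by mass and bound the active cost of labelling points whose bias exceeds a fixed level. Puchkin and Zhivotovskiy (2021) and Zhu and Nowak (2022) use abstention to compete with a classifier that never abstains, which is a different benchmark.

Our complexity measure adapts the allocation program for finite thresholding bandits of Tao et al. (2019) and Ouhamma et al. (2021). From them we also borrow arm-dependent confidence levels, exponential tails for the sampling effort, and the device of returning the state with the best index. Here the arms form an unknown infinite subtree, their weights must be estimated, and the alternatives in a lower bound must remain Hölder.

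**Contributions:**

1. Under Hölder continuity alone, we bound the fixed-cost excess risk by $C[\Phi(n/C)+\Pi(m)]$, where $m$ is the number of unlabelled points (Theorem 1). The exponent of $\Phi$ is never smaller than that of SGJ (Corollary 1), and can be much larger (Section 6).
2. We prove a lower bound in a shrinking neighborhood of each distribution, valid even with membership queries and a known marginal (Theorem 3).
3. We extend the upper bound to Settings 2 and 3 without margin, detectability or no-atom assumptions (Theorem 2). In Setting 1 we extend it to unknown smoothness (Proposition 1).

## 2 Preliminaries

Let $\mathcal X=[0,1]^D$. A distribution $P$ on $\mathcal X\times\{0,1\}$ has marginal $\mu$ and regression function $\eta(x)=P(Y=1\mid X=x)$. A classifier $g$, possibly randomized, outputs $0$, $1$ or the abstention symbol $\Delta$. Put $R(g)=P(g(X)\notin\{Y,\Delta\})$ and $\mathrm{ab}(g)=P(g(X)=\Delta)$.

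- **Fixed cost.** For $\lambda\in(0,1/2)$, the risk is $R_\lambda=R+\lambda\,\mathrm{ab}$. The excess risk is $\mathcal E_\lambda(g)=R_\lambda(g)-\inf R_\lambda$.
- **Bounded rate.** For $\delta\in(0,1)$, the benchmark is $R^*_\delta=\inf\{R(g):\mathrm{ab}(g)\le\delta\}$.

The conditional fixed-cost risk equals $\eta+(\lambda-\eta)\mathbf 1\{g\ne0\}+(1-\lambda-\eta)\mathbf 1\{g=1\}$. Hence

$$
\mathcal E_\lambda(g)=\mathcal L_\lambda(\mathbf 1\{g\ne0\})+\mathcal L_{1-\lambda}(\mathbf 1\{g=1\}),\qquad
\mathcal L_z(f)=\int_{f\ne\mathbf 1\{\eta>z\}}|\eta-z|\,d\mu. \tag{1}
$$

**Active learning models.** The learner receives a pool of $m$ independent points from $\mu$ and may request $n\ge2$ of their labels. We write $M_A$ for the number of pool points in $A$, and $\hat\mu(A)=M_A/m$. The case $m=\infty$ means that $\hat\mu=\mu$ is known and that fresh labels are available in every cell of positive mass.

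The algorithms also run in the other two standard models, given $m$ unlabelled points. A membership-query learner can query those points. A learner with an unlimited stream can wait for fresh points in the required cell, since our proofs need only independent labels whose means lie between the extremes of $\eta$ on that cell.

### 2.1 Definitions and Assumptions

Fix $L\ge1$ and $0<\beta\le1$. Let $\varrho(x,y)=L\|x-y\|^\beta$, which is a metric, with closed balls $B(x,t)$. Our standing assumption is:

**(HÖ)** $|\eta(x)-\eta(y)|\le\varrho(x,y)$ for all $x,y$.

Unless stated otherwise, the positive constants $c,C$ depend only on $D,L,\beta$ and may change between occurrences.

**Definition 1 (tree of partitions).** Level $0$ consists of the root $\mathcal X$. Level $h\ge1$ is the coarsest partition into equal dyadic cubes of $\varrho$-diameter at most $2^{-h}$. For a cell $A$ at level $h$, set

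$$V_A=2^{-h},\qquad w_A=V_A^{-2},\qquad v_A=V_A\,\mu(A),\qquad r_A=v_A/w_A .$$

Hats denote the same quantities computed from $\hat\mu$.

Each cell has at most $b=b(D,L,\beta)$ children, and $\eta$ varies by at most $V_A$ on $A$. Estimating $\eta$ on $A$ to this accuracy takes about $w_A$ labels. Near a threshold, about $v_A$ of excess risk is at stake, so $r_A$ is the return per label.

**Definition 2 (complexity).** A cell $A$ is *critical* if $\sup_A|\eta-z|\le8V_A$ for some $z\in\{\lambda,1-\lambda\}$. With $\mathcal C$ the set of critical cells, define for real $n\ge0$

$$
\Phi(n)=\min_{n_A\ge0,\ \sum n_A\le n}\ \sum_{A\in\mathcal C}v_A\,e^{-n_A/w_A},
\qquad
\Pi(m)=\sum_{A\in\mathcal C}\min\Big\{v_A,\frac1{mV_A}\Big\}.
$$

The *exponent* of $P$ is $\gamma_*=1/s_*-1\in[0,\infty]$, where

$$s_*=\inf\Big\{s\in(0,1]:\ \sum_{A\in\mathcal C}\mu(A)^sV_A^{3s-2}<\infty\Big\}. \tag{2}$$

The root is critical, and so is every ancestor of a critical cell. Also $\sum_Av_A\le2$ and $\Pi(\infty)=0$. Exponents like (2) are familiar from the quantization of measures (Graf and Luschgy, 2000).

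Two further conditions are used only for comparison with SGJ.

**(MA)** $\mu(|\eta-z|\le t)\le C_0t^\alpha$ for $0<t\le1$ and $z\in\{\lambda,1-\lambda\}$.

**(DIM)** Level $h$ has at most $C_1 2^{ha/\beta}$ critical cells.

The dimension $\tilde D$ of SGJ is the growth exponent of the $r$-packing numbers of the sets $\{|\eta-z|\le\mathrm{const}\cdot r^\beta\}$. Cells at level $h$ have side of order $2^{-h/\beta}$. Thus (DIM) holds for every $a>\tilde D$, and it always holds for $a=D$.

## 3 Active Learning Algorithms

### 3.1 Setting 1: Abstention with a fixed cost

**Outline of Algorithm 1.** By (1), the two thresholds can be treated separately. For each, the algorithm repeatedly descends the tree, lowering the return per label that it demands. Cells with a high return are tested with high confidence. Cells with a low return are skipped, however uncertain they are.

**Steps of Algorithm 1.**

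1. Put $q_A=\lfloor V_A\sqrt{M_A}/2\rfloor$, or $q_A=\infty$ if $m=\infty$. Before seeing any label, reserve for each cell $A$ a list of $q_Aw_A$ points in $A$, with all lists disjoint (Lemma 2).
2. For each $z\in\{\lambda,1-\lambda\}$, run rounds $i=0,1,\dots,n$ with a total budget of $\lfloor n/2\rfloor$ labels. Set
$$k_A(i)=\min\{q_A,\ \lfloor i+\log\hat r_A\rfloor_+\},$$
which is zero if $\hat r_A=0$. Round $i$ starts by visiting the root.
   - A visited cell with $k_A(i)\ge1$ is *sampled*: $\hat\eta_A$ is the average of the first $k_A(i)w_A$ labels on its list. Labels from earlier rounds are reused.
   - A sampled cell with $|\hat\eta_A-z|\le2V_A$ is *opened*: its children are visited.
3. Stop before the budget is exceeded, and use the last completed round. Put $f_z(x)=\mathbf 1\{\hat\eta_A>z\}$, where $A$ is the smallest cell containing $x$ that was sampled in that round. If there is none, put $f_z(x)=0$.
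4. Output $\hat g=0$, $\Delta$ or $1$ according as $f_\lambda+f_{1-\lambda}$ equals $0$, $1$ or $2$.

**Theorem 1.** *Under (HÖ), for all $n\ge2$ and $1\le m\le\infty$, Algorithm 1 requests at most $n$ labels and satisfies*

$$\mathbb E\,\mathcal E_\lambda(\hat g)\le C\big[\Phi(n/C)+\Pi(m)\big].$$

**Corollary 1.** *(a) We have $\liminf_{n\to\infty}\log(1/\Phi(n))/\log n=\gamma_*$.*

*(b) If (MA) and (DIM) hold, then $\gamma_*\ge\beta(1+\alpha)/(2\beta+a)$ and*

$$\mathbb E\,\mathcal E_\lambda(\hat g)\le C'\Big[n^{-\frac{\beta(1+\alpha)}{2\beta+a}}+m^{-\frac{\beta(1+\alpha)}{2\beta+a+\alpha\beta}}\Big],$$

*where $C'$ also depends on $\alpha,a,C_0,C_1$.*

The proofs are in Appendices A and B. Taking $\alpha=0$ and $a=D$ gives $\Pi(m)\le Cm^{-\beta/(2\beta+D)}$. A pool of polynomial size therefore suffices for the rate $n^{-\gamma}$, for any $\gamma<\gamma_*$.

**Remark 1 (high probability).** Divide the labels and the pool among an odd number $K$ of independent runs, and take a majority vote for each $f_z$. Let $e$ bound the expected loss of one run. By the Markov and Hoeffding inequalities, with probability at least $1-e^{-K/32}$, at least $3K/4$ runs have loss at most eight times that bound. Wherever the majority errs, at least $K/4$ of these runs err. The majority's loss is then at most $32$ times the bound. So Theorem 1 also holds with probability $1-1/n$, after dividing $n$ and $m$ by $O(\log n)$.

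### 3.2 Settings 2 and 3: Abstention with a bounded rate

Let $\phi=\min(\eta,1-\eta)$. In this subsection, $\lambda\in[0,1/2]$ is any number with $\mu(\phi>\lambda)\le\delta\le\mu(\phi\ge\lambda)$, and $\Phi,\Pi$ are defined with this unknown $\lambda$. Put $\ell=\lceil50\log(nm)\rceil$ and $\epsilon=\ell/m$. Setting 2 is the case $m=\infty$, for which we put $\ell=\lceil50\log n\rceil$ and $\epsilon=0$.

**Outline of Algorithm 2.** As in SGJ, we keep an interval of plausible thresholds. We refine a cell only if, at its own scale, it is close to *every* plausible threshold. The interval need not shrink. If it stays long, little mass lies inside it, and the choice of threshold matters little.

**Steps of Algorithm 2.** A *state* is a finite partition into cells $B$, called leaves, each with an estimate $e_B$. The initial state is the root, with estimate $1/2$.

1. On each leaf $B$, let the functions $l$ and $u$ equal $\min(e_B,1-e_B)-4V_B$ and $\min(e_B,1-e_B)+4V_B$. Form the closed interval
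$$I=\{z\in[0,\tfrac12]:\ \hat\mu(l>z)\le\delta+\sqrt\epsilon,\ \ \hat\mu(u\ge z)\ge\delta-\sqrt\epsilon\},$$
with midpoint $z_0$ and length $|I|$. If $I$ is empty, output any classifier.
2. A leaf is *undecided* if $l\le z_0\le u$ on it. It is *eligible* if it is undecided and $16V_B\ge|I|$. It is *available* if $\hat\mu(B)\ge4\epsilon w_B$. The *score* of the state is the largest $\hat r_B$ among eligible available leaves, or zero if there are none.
3. If the score is positive and the budget permits, *expand* a maximizing leaf $B$. That is, average the labels of its first $\ell w_B$ points, replace $B$ by its children, and give them this average as their estimate. Charge $\ell w_B$ to the budget and return to Step 1. Otherwise stop, and select the state with the smallest score seen.
4. In the selected state, let $g_0$ abstain where $l>z_0$, and with a common probability $p$ on undecided leaves. In all other cases it predicts $\mathbf 1\{e_B>1/2\}$. Since $z_0\in I$, we can choose $p$ so that the abstention rate under $\hat\mu$ is within $\sqrt\epsilon$ of $\delta$.
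5. Put $d_B=\hat v_B+2\epsilon/V_B$ and $\Gamma=\sqrt\epsilon+\sum_{B\text{ undecided}}d_B$. Obtain $\hat g$ from $g_0$ by replacing each abstention with the leaf's prediction, with probability $2\Gamma/(\delta+2\Gamma)$.

**Theorem 2.** *Under (HÖ), with probability at least $1-1/n$, Algorithm 2 satisfies $\mathrm{ab}(\hat g)\le\delta$ and*

$$R(\hat g)-R^*_\delta\le C\Big[\Phi\Big(\frac n{C\ell}\Big)+\Pi\Big(\frac m\ell\Big)+\sqrt{\frac\ell m}\,\Big].$$

The proof is in Appendix C.

## 4 Adaptivity to Smoothness Parameters

In Setting 1, knowledge of $(L,\beta)$ can be removed by the nested aggregation of Locatelli et al. (2017). The quality assumption used by SGJ is not needed.

Put $H=\lceil\log_2n\rceil$. For $0\le j\le H^2$, let $\mathcal T_j$ be the tree whose level $h\ge1$ consists of the dyadic cubes of side $2^{-\lceil(1+j/H)(h+\log_2H)\rceil}$, with $V_B=2^{-h}$ as before.

For each $j$ and each $z\in\{\lambda,1-\lambda\}$, run Steps 2–3 of Algorithm 2 on $\mathcal T_j$ with budget $\lfloor n/(2H^2+2)\rfloor$. In these runs, a leaf is undecided and eligible exactly when $|e_B-z|\le4V_B$. Set $f_z(x)=\mathbf 1\{e_B>z\}$, using the largest $j$ for which the leaf $B\ni x$ is decided. Set $f_z(x)=0$ if there is no such $j$. Finish with Step 4 of Algorithm 1.

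**Proposition 1.** *Under (HÖ), for $n\ge C$ and with probability at least $1-1/n$, this classifier satisfies $\mathcal E_\lambda(\hat g)\le\ell^C[\Phi(n/\ell^C)+\Pi(m)]$.*

The proof is in Appendix D.

## 5 Lower Bounds

A learner tailored to one distribution has zero excess risk on it. We therefore measure difficulty over a small neighborhood. Let $\tau_n\in(0,1]$ solve

$$\sum_{A\in\mathcal C}w_A\log_+(r_A/\tau_n)=n,$$

and put

$$\theta_n(x)=\inf\{t>0:\ t^3\mu(B(x,t))\ge\tau_n\}.$$

This is an analogue of the spread function in regression (Schmidt-Hieber and Zamolodtchikov, 2024). It tends to zero on the support of $\mu$ as $n\to\infty$.

Let $\mathcal N_n(P)$ be the set of distributions with marginal $\mu$ whose regression function $\eta'$ satisfies (HÖ) and $|\eta'-\eta|\le\theta_n$. Define the local minimax risk

$$\mathcal R_n(P)=\inf_{\text{learners}}\ \sup_{P'\in\mathcal N_n(P)}\mathbb E_{P'}\,\mathcal E_\lambda(\hat g),$$

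where the excess risk is measured under $P'$. The learners may know $P$ and make $n$ membership queries. They can therefore simulate any pool or stream.

**Theorem 3.** *Suppose $|\eta(x)-\eta(y)|\le\varrho(x,y)/2$ for all $x,y$. There are constants $c,C$, depending only on $D,L,\beta,\lambda$, such that for all $n\ge2$ and $t\ge1$,*

$$c\big[\Phi(tn)-e^{-c(t-1)}\Phi(n)\big]\ \le\ \mathcal R_n(P)\ \le\ C\,\Phi(n/C).$$

*The upper bound is attained by Algorithm 1 with $m=\infty$, which does not know $\eta$.*

The factor $1/2$ leaves room for perturbations. Every Hölder function meets this condition once $L$ is doubled.

**Corollary 2.** *Under the hypothesis of Theorem 3:*

*(a) $\liminf_{n\to\infty}\log(1/\mathcal R_n(P))/\log n=\gamma_*$.*

*(b) If $\Phi(2k)\ge\kappa\Phi(k)$ for some $\kappa>0$ and all $k>0$, then $\mathcal R_n(P)\asymp\Phi(n)$, with constants that also depend on $\kappa$.*

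Both results are proved in Appendix E.

## 6 Discussion

**Improved Convergence Rates.** If level $h$ has $K_h$ critical cells, Hölder's inequality gives $\sum\mu(A)^s\le K_h^{1-s}(\sum\mu(A))^s$ on that level. Inserting (DIM) and (MA) into (2) in this way yields exactly the exponent of SGJ. The inequality loses information when the critical cells have unequal masses. In the two examples below, $L=\beta=1$ and $\kappa>0$ is small. Both marginals have full support, so restricting $\tilde D$ to the support would not help.

*A polynomial density.* For an integer $k\ge2$, let $\eta(x)=\lambda+\kappa x_1^k(x_1-\frac12)$, and let $\mu$ have density $2kx_1^{2k-1}$. Then $\alpha=1$ and $\tilde D=D-1/k$, so the exponent of SGJ is $2/(D+2-1/k)$.

Near $x_1=1/2$, level $h$ has order $2^{h(D-1)}$ critical cells, each of mass of order $2^{-hD}$. Their part of (2) converges exactly when $s>(D+1)/(D+3)$. Near $x_1=0$ there are $O(2^{h(D-1/k)})$ critical cells, of total mass $O(4^{-h})$. Their part converges for $s>(D+2-1/k)/(D+5-1/k)$, which is a weaker requirement. Hence $\gamma_*=2/(D+1)$. For $D=1$ and large $k$, the exponent rises from about $2/3$ to $1$.

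*A gain that grows with the dimension.* Let $D\ge2$, let $\eta(x)=\lambda+\kappa(x_1-\frac12)$, and let $X_1$ be uniform. Let the other coordinates be independent of $X_1$, with independent Bernoulli$(p)$ binary digits, $0<p<1$. Here $\alpha=1$ and $\tilde D=D-1$, so the exponent of SGJ is $2/(D+1)$ for every $p$.

Level $h$ contributes order $2^{h(2-4s)}(p^s+(1-p)^s)^{h(D-1)}$ to (2). Therefore

$$4s_*-2=(D-1)\log_2\big(p^{s_*}+(1-p)^{s_*}\big).$$

It follows that $\gamma_*>2/(D+1)$ whenever $p\ne1/2$. Moreover $\gamma_*\to1$ as $p\to0$, in every dimension.

**Unlabelled Data.** The pool-based analysis of SGJ uses at least $2n^3$ points and incurs an additive error of $1/n$. Corollary 1(b) reaches their rate with $m=n^{1+\alpha\beta/(2\beta+a)}$. This is at most $n^2$ whenever that rate is no faster than $1/n$.

**The Detectability Assumption.** To replace $D$ by $\tilde D$ in Setting 3, SGJ assume a known polynomial lower bound on the mass near the thresholds. Theorem 2 obtains that rate from a pool of polynomial size with no such assumption.

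## 7 Conclusions and Future Work

Allocating labels by their return in risk gives the locally optimal exponent for fixed-cost abstention at every Hölder distribution. The improvement uses information about $\mu$, and we claim none for membership queries without unlabelled data. Our local lower bound concerns the label budget in Setting 1. Local lower bounds for the pool size and for bounded-rate abstention remain open, as does the extension to $\beta>1$.

## Appendix A: Details from Section 2

For $0<\tau\le1$, call $A$ *$\tau$-heavy* if $r_A\ge\tau$. There are finitely many such cells. They include the root and are closed under taking ancestors. Define

$$
W(\tau)=\sum_{A\in\mathcal C,\ r_A\ge\tau}w_A,\qquad
N(\tau)=\sum_{A\in\mathcal C}w_A\log_+\frac{r_A}\tau,\qquad
\Psi(\tau)=\sum_{A\in\mathcal C}\min(v_A,\tau w_A).
$$

Then $N(\tau)=\int_\tau^1W(y)\,dy/y$ is continuous and strictly decreasing, with $N(1)=0$ and $N(\tau)\ge\log(1/\tau)$. Thus $\tau_n=N^{-1}(n)$ is well defined and continuous in $n\ge0$.

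**Lemma 1.**

*(a) $\Phi(n)=\Psi(\tau_n)$, and $\Phi(k)\ge\Phi(n)+\tau_n(n-k)$ for all $k\ge0$. In particular, $d\Phi/dn=-\tau_n$.*

*(b) $\tau W(\tau)\le\Psi(\tau)\le(1+8b)\,\tau W(\tau)$.*

*(c) $W(\tau)\le C\max\{1,N(\tau)\}$.*

*Proof.* (a) On $y\ge0$, the function $v_Ae^{-y/w_A}+\tau y$ is minimized at $y=w_A\log_+(r_A/\tau)$. There its first term equals $\min(v_A,\tau w_A)$. Summing with $\tau=\tau_n$ gives $\Phi(k)+\tau_nk\ge\Psi(\tau_n)+\tau_nn$. These minimizers attain equality for $k=n$. The derivative follows from the supporting lines and the continuity of $\tau_n$.

(b) The first inequality is immediate. A critical cell that is not heavy lies in a maximal such cell $A$, whose parent $A'$ is heavy and critical. Moreover,

$$\sum_{B\subseteq A}v_B=2v_A\le2\tau w_A=8\tau w_{A'}.$$

Each $A'$ has at most $b$ children.

(c) Let $\tau'=\min(1,e\tau)$. By (b), $\tau W(\tau)\le\Psi(\tau')\le C\tau W(\tau')$. If $\tau'=1$, then $W(\tau')=1$. Otherwise $W(\tau')\le N(\tau)$. ∎

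## Appendix B: Proofs for Setting 1

### B.1 The reserved lists

**Lemma 2.** *The disjoint lists in Step 1 of Algorithm 1 exist.*

*Proof.* Let $m<\infty$. Only finitely many cells have $q_B\ge1$, and each of them satisfies

$$q_Bw_B/M_B\le(2V_B\sqrt{M_B})^{-1}\le1/4.$$

Along the chain of such cells containing a given pool point, the middle expression at least doubles at each level. Its sum along the chain is therefore at most $1/2$. Summing over the pool points in $A$ gives $\sum_{B\subseteq A}q_Bw_B\le M_A/2$. So the lists can be filled from the deepest level upward. ∎

### B.2 Proof of Theorem 1

Step 4 replaces the pair $(f_\lambda,f_{1-\lambda})=(0,1)$ by $(1,0)$ and leaves the other pairs unchanged. This replacement lowers the linear expression preceding (1). Hence $\mathcal E_\lambda(\hat g)\le\sum_z\mathcal L_z(f_z)$, and we may fix $z$.

Condition on the unlabelled pool until the last step. Let $\xi_{A,k}$ be the average of $Y-\eta(X)$ over the first $kw_A$ entries of the list of $A$, for $1\le k\le q_A$. These sequences are independent across cells. Hoeffding's inequality gives

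$$\mathbb P(|\xi_{A,k}|>y)\le2\exp(-2kw_Ay^2). \tag{3}$$

Let $\hat\imath$ be the last completed round. It exists because round $0$ uses no labels.

**Step 1: errors are charged to critical cells.** Call $A$ *bad in round $i$* if $k_A(i)=0$ or $|\xi_{A,k_A(i)}|>V_A$. A visited cell that is not bad satisfies $|\hat\eta_A-\eta|\le2V_A$ on $A$.

Suppose no visited cell containing $x$ is bad. The deepest one is then sampled but not opened, so the decision at $x$ is correct. Otherwise, let $A$ be the largest visited bad cell containing $x$. Either $A$ is the root, or its parent was opened and is not bad. In both cases $|\eta-z|\le8V_A$ on $A$. Therefore

$$\mathcal L_z(f_z)\le8\sum_{A\in\mathcal C}v_A\,\mathbf 1\{A\text{ is bad in round }\hat\imath\}. \tag{4}$$

**Step 2: the budget rarely runs out early.** Define $\hat N,\hat\Psi,\hat\Phi$ using $\hat\mu$ and the same set $\mathcal C$. Put $n_0=\lfloor n/2\rfloor/(1+8b)$, let $\hat N(\hat\tau)=n_0$, and put $i_*=\lfloor\log(1/\hat\tau)\rfloor\le n$. We claim that

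$$\mathbb P(\hat\imath<i_*-j)\le Ce^{-2j}\qquad(j=0,1,\dots). \tag{5}$$

We may assume $i=i_*-j\ge1$. Consider rounds $0,\dots,i$ with no budget limit. Critical cells consume at most $\hat N(e^{-i})\le n_0$ labels.

Call a cell $B$ *clear* if $\inf_B|\eta-z|>3V_B$. The root is not clear, and every child of a cell that is not clear is critical. So a sampled noncritical cell has an opened clear parent $B$. The maximal clear cell $A\supseteq B$ is critical and has $k_A(i)\ge1$. Let $\mathcal F$ be the set of all maximal clear cells with $k_A(i)\ge1$. This set is determined by the pool.

For $B\subseteq A\in\mathcal F$, let $Z_B$ be the largest $k$ with $|\xi_{B,k}|>V_A$, or zero if there is none. On $A$, the function $\eta-z$ has constant sign and modulus above $3V_A$. Hence $B$ can be opened in round $i'$ only if $k_B(i')\le Z_B$. Each child $B'$ has $k_{B'}(i')\le k_B(i')$ and $w_{B'}=4w_B$. Since labels are reused, noncritical cells consume at most

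$$4b\sum_{A\in\mathcal F}w_AT_A,\qquad\text{where }T_A=\sum_{B\subseteq A}\frac{w_B}{w_A}Z_B.$$

If $B$ is $h$ levels below $A$, then (3) gives $\mathbb P(Z_B=k)\le2e^{-2k4^h}$ for $k\ge1$, and $Z_B$ is almost surely finite. Thus $\mathbb Ee^{4^hZ_B}\le1+4e^{-4^h}$. By independence,

$$\mathbb Ee^{T_A}\le\exp\Big(4\sum_{h\ge0}b^he^{-4^h}\Big)\le C.$$

Every $A\in\mathcal F$ has $\log(\hat r_A/\hat\tau)\ge i_*+\log\hat r_A\ge j+1$. So $U=\sum_{\mathcal F}w_A\le n_0/(j+1)$.

The event $\hat\imath<i$ requires more than $(1+8b)n_0$ labels. It therefore implies $\sum_{\mathcal F}w_AT_A>2n_0\ge2(j+1)U$, which is impossible if $\mathcal F$ is empty. Otherwise convexity gives $\mathbb E\exp(\sum_{\mathcal F}w_AT_A/U)\le C$, and Markov's inequality proves (5).

**Step 3: the probability that a cell is bad.** Let $k=k_A(i_*)\ge1$. If $\hat\imath\ge i_*-\lfloor k/2\rfloor$, then $k_A(\hat\imath)\ge k/2$. By (5) and (3),

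$$\mathbb P(A\text{ is bad in round }\hat\imath)\le Ce^{-k}+\sum_{k'\ge k/2}2e^{-2k'}\le Ce^{-k}.$$

The final bound is trivial for $k=0$. The definition of $k_A(i_*)$ also gives

$$e^{-k}\le e^{-q_A}+e^2\min(1,\hat\tau/\hat r_A).$$

For $m=\infty$, the theorem now follows from (4) and Lemma 1(a).

**Step 4: averaging over the pool.** Put $y_A=m\mu(A)V_A^2$. By Chernoff's inequality, the event $\hat\mu(A)<\mu(A)/2$ has probability at most $e^{-m\mu(A)/8}\le e^{-y_A/8}$. Outside this event, $v_A\le2\hat v_A$ and $q_A\ge\sqrt{y_A/8}-1$. Hence (4) gives

$$\mathbb E\mathcal L_z(f_z)\le C\,\mathbb E\hat\Psi(\hat\tau)+C\sum_{A\in\mathcal C}v_A\big(e^{-y_A/8}+e^{-\sqrt{y_A/8}}\big).$$

The last sum is at most $C\sum_{\mathcal C}v_A\min(1,1/y_A)=C\Pi(m)$. Also $\hat\Psi(\hat\tau)=\hat\Phi(n_0)$. Inserting the allocation that is optimal for $\mu$ shows that $\mathbb E\hat\Phi(n_0)\le\Phi(n_0)$. Since $n_0\ge n/C$, the proof is complete. ∎

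### B.3 Proof of Corollary 1

Fix $s\in(0,1]$. We first show that

$$W(\tau)=O(\tau^{-s})\iff\Phi(n)=O(n^{1-1/s}). \tag{6}$$

The left side gives $N(\tau)=O(\tau^{-s})$ by integration, so $\tau_n=O(n^{-1/s})$. Lemma 1(a,b) then gives $\Phi(n)=O(\tau_n^{1-s})=O(n^{1-1/s})$. Conversely, Lemma 1(a) gives $\tau_n\le2\Phi(n/2)/n=O(n^{-1/s})$. Thus $N(\tau)=O(\tau^{-s})$, and Lemma 1(c) applies.

(a) The series in (2) equals

$$S(s)=\sum_{\mathcal C}w_Ar_A^s=s\int_0^1W(y)y^{s-1}\,dy.$$

We have $W(\tau)\le S(s)\tau^{-s}$. Conversely, $W(\tau)=O(\tau^{-s})$ implies $S(s')<\infty$ for all $s'>s$. Now use (6).

(b) By (MA), the critical cells at level $h$ have total mass $O(2^{-h\alpha})$. Splitting the sums at any level $H$ gives

$$W(\tau)\le C'\big[2^{H(2+a/\beta)}+\tau^{-1}2^{-H(1+\alpha)}\big],\qquad
\Pi(m)\le C'\big[m^{-1}2^{H(1+a/\beta)}+2^{-H(1+\alpha)}\big].$$

Balance the two terms in each bound. The first gives the left side of (6) with $s=(2+a/\beta)/(3+\alpha+a/\beta)$. The second gives the stated power of $m$. ∎

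## Appendix C: Proof of Theorem 2

**A good event.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). If a class of sets has at most $K$ traces on any $2m$ points, then with probability at least $1-\zeta$, all its members $S$ satisfy

$$|\mu(S)-\hat\mu(S)|^2\le\frac{4\log(8K/\zeta)}m\max\{\mu(S),\hat\mu(S)\}.$$

Apply this to the sets $S=A\cap\phi^{-1}(J)$, where $A$ is a dyadic cube and $J$ is an interval. Dyadic cubes are nested or disjoint, so $K\le4m(2m+1)^2$. With $\zeta=1/(2n)$, the choice of $\ell$ gives

$$|\mu(S)-\hat\mu(S)|\le\sqrt{\epsilon\max\{\mu(S),\hat\mu(S)\}}\le\sqrt{\epsilon\hat\mu(S)}+\epsilon. \tag{7}$$

The second inequality follows by solving the first. For $m=\infty$, (7) is trivial. For every cell $B$, (7) has three consequences:

- $|\mu(S)-\hat\mu(S)|\le d_B$ for the sets $S=B\cap\phi^{-1}(J)$;
- $v_B\le2d_B$;
- $\mu(B)\ge\hat\mu(B)/2$ if $B$ is available.

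Given the pool, an average of $\ell4^h$ labels deviates from its mean by more than $2^{-h}$ with probability at most $2e^{-2\ell}$. There are at most $2m$ traces of dyadic cubes on the pool, and at most $n$ relevant levels. For $m=\infty$ there are at most $n$ expansions, each with fresh labels. A union bound excludes all these deviations with probability at least $1-1/(2n)$.

We work on the intersection of the two events. Every leaf then has $|\eta-e_B|\le4V_B$ on $B$, so $l\le\phi\le u$. Together with (7) and the definition of $\lambda$, this gives $\lambda\in I$ in every state.

**Lemma 3.** *On the good event, $\mathrm{ab}(\hat g)\le\delta$ and $R(\hat g)-R^*_\delta\le19\Gamma$.*

*Proof.* Let $U$ be the union of the undecided leaves. Since $\{l>z_0\}=\{\phi>z_0\}\setminus U$,

$$\mathrm{ab}(g_0)=\mu(\phi>z_0)-\mu(U\cap\{\phi>z_0\})+p\,\mu(U).$$

The same identity holds under $\hat\mu$. Comparing the terms leaf by leaf, and using the choice of $p$, gives $|\mathrm{ab}(g_0)-\delta|\le2\Gamma$. Step 5 therefore ensures $\mathrm{ab}(\hat g)\le\delta$, and it increases $R$ by at most $2\Gamma$.

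The conditional error of a leaf's predicted label is at most $u$. Thus $g_0$ is optimal for the cost $z_0$ outside $U$. On an undecided leaf, its conditional cost is at most $u$, while the optimal cost is at least $l$. Hence

$$\mathcal E_{z_0}(g_0)\le8\sum_{B\text{ undecided}}v_B\le16\Gamma.$$

Finally, $R^*_\delta\ge\inf R_{z_0}-z_0\delta$. So

$$R(g_0)-R^*_\delta\le\mathcal E_{z_0}(g_0)+z_0(\delta-\mathrm{ab}(g_0))\le17\Gamma.\qquad∎$$

It remains to bound $\Gamma$. Put $k=n/(C_2\ell)$ for a large constant $C_2$, and put $\tau=\tau_k$. We may assume $\epsilon\le1$ and $k\ge1$. Otherwise the risk bound is trivial, since $\Phi(k)\ge e^{-k}$.

**Step 1: some state has a small score.** On an eligible leaf $B$,

$$|\phi-\lambda|\le8V_B+|I|/2\le16V_B.$$

Let $B^\circ$ be its grandparent, or the root if it has none. Then $B^\circ$ is critical, it contains $B$, and $V_B\le V_{B^\circ}\le4V_B$. The map $B\mapsto B^\circ$ is at most $C$-to-one.

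If $B$ is also available and $\hat r_B\ge2\tau$, then $B^\circ$ is $\tau$-heavy. Expanding all such cells costs at most $C\ell W(\tau)\le C\ell k\le n$, by Lemma 1(c) and the choice of $C_2$. The algorithm thus reaches a state with score below $2\tau$. The selected state has this property too, and we consider that state from now on.

**Step 2: the terms $\epsilon/V_B$.** An expanded cell $A$ was eligible and available. So $\mu(A^\circ)\ge\mu(A)\ge\epsilon w_A\ge\epsilon w_{A^\circ}$, which gives

$$\epsilon/V_A\le4\min(v_{A^\circ},\epsilon/V_{A^\circ}).$$

Every leaf is the root or a child of an expanded cell. Therefore

$$\sum_{B\text{ leaf}}\epsilon/V_B\le C\,\Pi(m/\ell). \tag{8}$$

**Step 3: eligible leaves.** An unavailable leaf has $\hat v_B\le4\epsilon/V_B$. An eligible available leaf has

$$\hat v_B\le2\min(v_B,\tau w_B)\le32\min(v_{B^\circ},\tau w_{B^\circ}).$$

By (8) and Lemma 1(a),

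$$\sum_{B\text{ eligible}}d_B\le C\big[\Phi(k)+\Pi(m/\ell)\big]. \tag{9}$$

**Step 4: the other undecided leaves.** Write $I=[z_-,z_+]$. These leaves have $u-l=8V_B<|I|/2$, so they lie in $G=\{l>z_-,\ u<z_+\}$. We have

$$\hat\mu(G)=\hat\mu(l>z_-)-\hat\mu(u\ge z_+)+\hat\mu(l\le z_-,\ u\ge z_+).$$

The first difference is at most $2\sqrt\epsilon$, because $z_\pm\in I$. Every leaf counted in the last term is eligible and has $|I|\le8V_B$. Hence the undecided ineligible leaves satisfy

$$\sum\hat v_B\le\frac{|I|}{16}\hat\mu(G)\le\sqrt\epsilon+\sum_{B\text{ eligible}}\hat v_B.$$

With (8) and (9), this gives $\Gamma\le C[\Phi(k)+\Pi(m/\ell)+\sqrt\epsilon]$. Lemma 3 completes the proof. ∎

## Appendix D: Proof of Proposition 1

The good event of Appendix C covers all runs at once. Let $j_*$ be the least $j$ with $1+j/H\ge1/\beta$. For $n\ge C$, we have $j_*\le H^2$ and $H\ge LD^{\beta/2}$.

For $j\ge j_*$, the cells at level $h\ge1$ of $\mathcal T_j$ then have $\varrho$-diameter at most $2^{-h}$. All decided leaves in these runs are therefore correct. So $f_z$ can err only on undecided leaves of run $j_*$, where $|\eta-z|\le8V_B$. It follows that $\mathcal L_z(f_z)\le16\sum d_B$, summed over those leaves.

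An expanded cell has $4^h\le n$, so all leaves have level at most $H$. At each level $h\le H$, the tree $\mathcal T_{j_*}$ refines the tree of Definition 1. It divides each cell into at most $H^C$ pieces, because

$$\lceil(1+j_*/H)(h+\log_2H)\rceil-h/\beta\le\beta^{-1}\log_2H+3.$$

Its branching at these levels is thus also at most $H^C$.

For an eligible leaf $B$, let $B^\circ$ be the cell of Definition 1 that contains $B$ and lies two levels higher, or the root if there is none. It is critical, it satisfies $V_B\le V_{B^\circ}\le4V_B$, and the map $B\mapsto B^\circ$ is at most $H^C$-to-one.

Steps 1–3 of Appendix C use only these properties and the bound on the branching. They give (9) with $H^C$ in place of the constant, and with $k=n/(\ell H^C)$. Since $H\le\ell$ and $\Pi(m/\ell)\le\ell\,\Pi(m)$, the proposition follows. ∎

## Appendix E: Proofs for the Lower Bounds

Constants in this appendix may also depend on $\lambda$.

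### E.1 The upper bound in Theorem 3

Let $P'\in\mathcal N_n(P)$, let $k\le n$, and put $\tau=\tau_k\ge\tau_n$. If a cell $A$ other than the root is $\tau$-heavy, then $\theta_n\le V_A$ on $A$, because $A\subseteq B(x,V_A)$ for $x\in A$.

If $A$ is also critical for $P'$, then $|\eta-z|\le9V_A$ on $A$ for one of the thresholds $z$. Its parent is therefore critical for $P$, and has a larger return. Consequently,

$$W_{P'}(\tau)\le(1+4b)W(\tau),\qquad N_{P'}(\tau)\le(1+4b)k.$$

Lemma 1 gives $\Phi_{P'}((1+4b)k)\le\Psi_{P'}(\tau)\le C\Phi(k)$. Apply Theorem 1 to $P'$, and take $k=n/C$. ∎

### E.2 The lower bound in Theorem 3

**Lemma 4.** *There is a constant $K_0$ such that $W(\sigma)\ge K_0n$ implies $\mathcal R_n(P)\ge c\,\sigma W(\sigma)$.*

*Proof.* Cells at level $h\ge1$ have $\varrho$-diameter above $2^{-h-1}$. So a ball of radius $O(2^{-h})$ meets $O(1)$ of them.

For each critical cell $A$, fix a point $x_A\in A$ and a threshold $z_A$ for which $A$ is critical. Let $U_A=\{x:\varrho(x,x_A)<20V_A\}$. Call $A$ *usable* if $56V_A\le\lambda$ and $\theta_n\ge10V_A$ on $U_A$. By the *weight* of a cell we mean $w_A$.

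**Step 1: unusable cells have small total weight.** Fix a constant $j$ with two properties: $8^j\ge10^3\,2^D$, and for all $h>j$, a ball of radius $30\cdot2^{-h}$ meets at most $2^D$ cells of level $h-j$. The cells with level at most $j$, or with $56V_A>\lambda$, have total weight at most $C$.

Any other unusable critical cell $A$, at level $h$, has $\theta_n(x)<10V_A$ for some $x\in U_A$. Hence

$$(10V_A)^3\mu(B(x_A,30V_A))\ge\tau_n.$$

Some cell $A'$ of level $h-j$ meeting this ball is therefore $\tau_n$-heavy. It is also critical, because $|\eta-z_A|\le23V_A\le7V_{A'}$ on the ball. Each $A'$ arises from at most $C$ cells $A$, and $w_A=4^jw_{A'}$. By Lemma 1(c), the unusable critical cells have total weight at most $C+CW(\tau_n)\le C_3n$.

Take $K_0=2C_3$. The usable $\sigma$-heavy cells then have total weight at least $W(\sigma)/2$.

**Step 2: a separated subfamily.** Among these finitely many cells, repeatedly select a deepest remaining cell $A$. Remove it, together with every $A'$ for which $\varrho(x_A,x_{A'})<20(V_A+V_{A'})$.

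The removed cells are no deeper than $A$, and there are at most $C$ of them per level. Their total weight is thus at most $Cw_A$. The selected family $\mathcal B$ has weight $W_{\mathcal B}\ge cW(\sigma)$, and its sets $U_A$ are disjoint.

**Step 3: the alternatives.** For $\omega\in\{\pm1\}^{\mathcal B}$, define

$$\eta_\omega=\eta+\sum_{A\in\mathcal B}\omega_A\varphi_A,\qquad\varphi_A(x)=\big(10V_A-\tfrac12\varrho(x,x_A)\big)_+.$$

Each $\varphi_A$ is $\frac12$-Lipschitz for $\varrho$ and vanishes outside $U_A$. For $x\in U_A$ and $y\in U_{A'}$ with $A\ne A'$, the separation and the triangle inequality give $\varphi_A(x)+\varphi_{A'}(y)\le\varrho(x,y)/2$. So $\eta_\omega$ satisfies (HÖ).

On $U_A$ we have $|\eta_\omega-z_A|\le28V_A\le\lambda/2$, so $\eta_\omega\in[\lambda/2,1-\lambda/2]$ there. Usability also gives $|\eta_\omega-\eta|\le\theta_n$. Thus $(\mu,\eta_\omega)\in\mathcal N_n(P)$. On $A$ itself, $\varphi_A\ge9V_A$, so $\omega_A(\eta_\omega-z_A)\ge V_A$.

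**Step 4: Assouad's argument.** Draw $\omega$ uniformly and fix a learner. Let $\bar n_A$ be its expected number of queries in $U_A$, so that $\sum\bar n_A\le n$. Let $Q_A^\pm$ be the law of its transcript given $\omega_A=\pm1$.

Flipping $\omega_A$ changes the label distribution only in $U_A$. There the Kullback–Leibler divergence per query is at most $(20V_A)^2/[\frac\lambda2(1-\frac\lambda2)]$. The chain rule and convexity give

$$\mathrm{KL}(Q_A^+\|Q_A^-)\le C\bar n_A/w_A.$$

Any test between two equally likely laws errs with probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). At each $x\in A$, the learner's decision for the threshold $z_A$ is a test of $\omega_A$. By (1), an error costs at least $V_A$. Using $v_A\ge\sigma w_A$ and Jensen's inequality, the average excess risk is at least

$$\frac14\sum_{A\in\mathcal B}v_Ae^{-C\bar n_A/w_A}\ \ge\ \frac\sigma4W_{\mathcal B}\,e^{-Cn/W_{\mathcal B}}\ \ge\ c\,\sigma W(\sigma).\qquad∎$$

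To finish the proof of Theorem 3, take $\sigma=\tau_{tn}$. If $W(\sigma)\ge K_0n$, Lemmas 4 and 1 give $\mathcal R_n(P)\ge c\,\Phi(tn)$.

Otherwise $W(\tau_k)<K_0n$ for all $k\le tn$. Lemma 1 then gives

$$\frac{d\Phi}{dk}=-\tau_k\le-\frac{\Phi(k)}{(1+8b)K_0n}.$$

Integrating from $n$ to $tn$ yields $\Phi(tn)\le e^{-c(t-1)}\Phi(n)$. In this case the claimed lower bound is nonpositive. ∎

### E.3 Proof of Corollary 2

(a) The upper bound in Theorem 3 and Corollary 1(a) show that the limit inferior is at least $\gamma_*$. Suppose $\gamma_*<\gamma<\infty$. Then $\Phi(k)\ge k^{-\gamma}$ for arbitrarily large $k$. Apply the lower bound with $n=\lfloor k/\log^2k\rfloor$ and $t=k/n$. The subtracted term is smaller than every power of $1/k$, so $\mathcal R_n(P)\ge ck^{-\gamma}$ for these $k$, once they are large. Since $\log k/\log n\to1$, the limit inferior is at most $\gamma$.

(b) The doubling condition bounds $\Phi(n/C)$ by a constant multiple of $\Phi(n)$. It also gives $\Phi(2^jn)\ge\kappa^j\Phi(n)$. Choose a constant $j$ with $\kappa^j\ge2e^{-c(2^j-1)}$, and apply Theorem 3 with $t=2^j$. ∎
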